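\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\lev}{\operatorname{lev}}
\title{Weighted Blurring Mean Shift with a Small Entropy Parameter\\ Is PSPACE-Hard to Predict}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Weighted Blurring Mean Shift (WBMS) clusters data by repeated kernel averaging and learns a weight for each feature along the way. It is known to terminate, and to shrink a Gaussian cluster at a cubic rate. We show that these guarantees cannot be strengthened to a general polynomial bound. For the Gaussian and the flat kernel and any fixed bandwidth, we construct standardized data with $n$ points and $n$ features on which, with an entropy parameter of order $n^{-19/20}$, each of $2^{n^c}$ iterations moves a point by a constant fraction of the bandwidth. Here $c>0$ is a constant. With frozen weights there are only $O(n^2)$ such iterations. We also prove that it is PSPACE-hard to tell whether WBMS reports four clusters or at least $n^c$, when the Gaussian version is stopped at an exponentially small tolerance and the flat version is run to a fixed point. Both results survive entrywise perturbations of order $1/n$. In this regime WBMS, unlike $k$-means, does not have polynomial smoothed complexity.
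\end{abstract}

\section{Introduction}
Most clustering methods must be told how many clusters to look for. Blurring Mean Shift (BMS) avoids this by replacing every point with a local average until the data condense \citep{fukunaga,cheng}. Its local averages lose their meaning when most features are noise, and \citet{cpd} proposed WBMS as a remedy. Given $\bx_1,\dots,\bx_n\in\mathbb R^p$, a bandwidth $h$ and an entropy parameter $\lambda$, WBMS sets $\by_i^{(0)}=\bx_i$. In iteration $t=0,1,\dots$ it computes
\begin{gather}
w_l^{(t)}=\frac{\exp\{-S_l^{(t)}/(n\lambda)\}}{\sum_{l'}\exp\{-S_{l'}^{(t)}/(n\lambda)\}},\qquad S_l^{(t)}=\sum_{i=1}^n(x_{il}-y_{il}^{(t)})^2,\label{eq:w}\\
\by_i^{(t+1)}=\frac{\sum_j K_{ij}\by_j^{(t)}}{\sum_j K_{ij}},\qquad K_{ij}=K\big(\|\by_i^{(t)}-\by_j^{(t)}\|_{\bw^{(t)}}/h\big),\label{eq:y}
\end{gather}
where $\|\bx\|_{\bw}^2=\sum_l w_lx_l^2$. At the end, points at Euclidean distance less than a fixed $\epsilon>0$ are linked, and the connected components are reported as clusters.

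Our main case is the Gaussian kernel $K(x)=e^{-x^2}$ used by \citet{cpd}, with the stopping rule of their Theorem~3: stop after the first iteration that changes the Euclidean diameter of the data by less than $\delta$. We also treat the flat kernel $K(x)=\mathbf 1\{x\le1\}$, which we run until no point moves.

\citet{cpd} show that their stopping rule is eventually met, and that a Gaussian population contracts cubically. One iteration costs about as much as one iteration of BMS. We ask whether the number of iterations is also comparable. With the Gaussian kernel, distant clusters can drift together for a very long time while nothing of interest happens. We therefore call iteration $t$ \emph{active} if
\[
\max_i\|\by_i^{(t+1)}-\by_i^{(t)}\|_{\bw^{(t)}}\ge h/50,
\]
and we count active iterations.

For BMS much is known. Cubic convergence goes back to \citet{carreira}, and \citet{yamasaki} prove convergence for a wide class of kernels. BMS has a monotone energy \citep{cheng,roozbehani,yamasaki}, which allows only $O(n^2)$ active iterations. With the flat kernel BMS is the Hegselmann--Krause model. It reaches a fixed point in $O(n^4)$ iterations in every dimension \citep{martinsson}, and a recent preprint gives an example that needs cubic time \citep{hkcubic}. We know of no superpolynomial lower bound on active iterations, and no hardness result, for WBMS.

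The closest lower bounds concern other systems. Averaging over undirected graphs can be exponentially slow when the degrees fluctuate. \citet{olshevsky} prove this and credit it to Cao, Spielman and Morse; see also \citet{avin}. There the graphs are prescribed from outside. \citet{chazelle12} builds counters and Turing machines from averaging agents, and we borrow his idea of storing a bit in an agent that shuttles between fixed ones. His agents follow individual discontinuous rules on a directed graph, so an agent can pull without being pulled. In WBMS all points share one symmetric kernel. Finally, $k$-means can take exponential time \citep{vattani} and solve PSPACE-complete problems \citep{roughgarden}, but it runs in expected polynomial time once the data are slightly perturbed \citep{arthur}.

Our contributions hold for both kernels and every fixed bandwidth.
\begin{itemize}
\item In Section~\ref{sec:machine} we encode a space-bounded computation in a standardized $n\times n$ data matrix, with $\lambda=\Theta(n^{-19/20})$. Section~\ref{sec:sim} proves that WBMS carries out this computation, even if every entry is changed by up to $h/n$.
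\item Section~\ref{sec:lower} deduces that WBMS can make $2^{n^c}$ active iterations before it stops, and that distinguishing four reported clusters from $n^c$ is PSPACE-hard. For the Gaussian kernel the tolerance $\delta$ is exponentially small. This is necessary, since the rule stops within $1+\mathrm{diameter}/\delta$ iterations.
\item Section~\ref{sec:upper} uses known techniques to bound the number of active iterations on standardized $n\times n$ data by $2^{O(n\log n)}$. Learning the weights therefore raises the worst case from $O(n^2)$ to $2^{n^{\Theta(1)}}$.
\end{itemize}

\subsubsection*{A Motivating Example}
Place three clumps $A,B,B'$ of $M$, $3M$ and $3M$ points at $0$, and two clumps $D,D'$ of $3M$ points at $1$. Suppose that we can link one extra point to any two clumps, without linking those clumps to each other. For large $M$ the point jumps almost to their centre of mass. Each of the two clumps is pulled towards the old position of the point, and the sum of its coordinates changes by about the distance to that position. Call this change an \emph{impulse}. Now send the point around the loop
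\[
\{B,B'\}\to\{A,D\}\to\{B,B'\}\to\{A,D'\}\to\{B,B'\}.
\]
It visits $0,\frac34,0,\frac34,0$. The clump $A$ receives nothing, $B$ and $B'$ receive $+\frac32$ each, and $D$ and $D'$ receive only $-1$ each. So a clump can be pulled back into place while the next one suffers only two thirds as much. Along a chain of such loops, the last clump is needed exponentially rarely. The feature weights will be made to choose the links.

\section{A Machine Inside Weighted Blurring Mean Shift}\label{sec:machine}
Until Section~\ref{sec:lower} we measure lengths in units of $h$. The bandwidth is then $1$, and a standardized feature has mean $0$ and variance $h^{-2}$. The size parameter is $m$, and $M=m^C$. We write $\Ot(x)$ for a quantity of size at most $m^{C_0}x$, where $C_0$ depends neither on $C$ nor on the iteration. The integer $C$ is fixed last, large enough for the finitely many comparisons $\Ot(M^{-\gamma})\le M^{-\gamma'}$ with $\gamma>\gamma'$ that we use. We assume that $m$ is large in terms of $C$, $h$ and $\epsilon$.

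\subsection{Motivation}
An \emph{instance of size $m$} is a Boolean circuit $F$ that maps strings of some length less than $m$ to strings of that length. It has at most $m$ gates, each a conjunction of at most two possibly negated values. We are promised that the first bit of $F^r(0)$ is $1$ for some $r\ge1$. The least such $r$ is below $2^m$, and $F$ \emph{accepts} if the second bit is then $1$. Deciding acceptance is PSPACE-hard, since $F$ can be the transition map of a halting polynomial-space Turing machine.

Three things are needed to run $F$ by WBMS. The clumps that hold the memory must stay in place, although every use pulls on them. The weights \eqref{eq:w} must select the right interaction. Finally, a small error in position changes a Gaussian kernel value, and this change must not feed back into a larger error.

\subsection{Formulation}\label{sec:form}
\paragraph{Anchors.} An \emph{anchor} $X$ has a mass $|X|\in\{M,3M\}$, a level between $0$ and $H=4m+1$, and an \emph{ideal position} in $\mathbb R^7$. Level $0$ has $O(m)$ anchors of mass $M$ at the origin. The \emph{sites} of level $k\ge1$ are the fourteen points $kv$, where $v$ is a signed coordinate vector. A site $P$ carries an anchor $A_P$ of mass $M$ and a \emph{core} $\{B_P,B_P'\}$ of two anchors of mass $3M$.

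Number the anchors and take a prime $Q\in[m^{15},2m^{15}]$. The \emph{nominal position} $\bar z_X$ of the $i$-th anchor is its ideal position plus $Q^{-1}(i,i^2,\dots,i^7)$, a shift of $O(m^{-8})$. Any eight nominal positions are affinely independent. Indeed, after they are multiplied by $Q$, their affine determinant is a nonzero Vandermonde determinant modulo $Q$.

\paragraph{Messengers.} A \emph{station} is a pair $e$ of anchors. Its centre is $q(e)=\sum_{Y\in e}\theta_Y\bar z_Y$, where $\theta_Y\in\{\frac14,\frac12,\frac34\}$ is the share of $Y$ in the mass of $e$. A \emph{messenger} has mass $1$ and sits at a station, whose centre is its nominal position. A \emph{move} takes a messenger from $e$ to a disjoint station $f$. It \emph{touches} each $X\in f$ and gives it the \emph{impulse} $q(e)-\bar z_X$. Let $I_X$ be the sum of the impulses that $X$ has received so far. Anchors and messengers together are called \emph{groups}.

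There are $O(m)$ messengers called \emph{registers}. Each has two stations, $0$ and $1$, made of four anchors of level $0$ that no other register uses. Each starts at $0$. One more messenger, the \emph{worker}, starts at a \emph{home} station of two further anchors of level $0$.

\paragraph{Tours.} In a \emph{tour}, the worker goes from home to a station $e_0$, runs $m^3$ times through a loop $e_0\to e_1\to e_0\to e_2\to e_0$, and returns home. For $0\le k<H$ and every site $P'$ of level $k+1$, there are two kinds of tour of level $k$.
\begin{itemize}
\item A \emph{pull}, for each anchor $X$ of level $k$: $e_0=\{B_{P'},B'_{P'}\}$, $e_1=\{X,B_{-P'}\}$, $e_2=\{X,B'_{-P'}\}$.
\item A \emph{pump}, for each site $P$ of level $k\ge1$: $e_0=\{B_P,B'_P\}$, $e_1=\{A_P,B_{P'}\}$, $e_2=\{A_P,B'_{P'}\}$.
\end{itemize}
Each tour $\tau$ has a \emph{rate} $\rho_\tau\in[0,1)$, chosen in Lemma~\ref{lem:rates}.

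\paragraph{Program.} \emph{Data registers} hold the current string, an $m$-bit clock, and the gates of $F$ and of a circuit that increments the clock. The machine repeats the following \emph{round}.
\begin{enumerate}
\item Evaluate the gates, then copy the outputs into the string and the clock. Each data register is assigned once. An assignment of a conjunction to $b$ consists of three instructions: set $b$ to $1$; set $b$ to $0$; set $b$ to $1$ if the conjunction holds.
\item Go through all moves of all tours, one instruction for each. The instructions of $\tau$ are in force if the $j$-th binary digit of $\rho_\tau$ is $1$, where $j\in\{1,\dots,m\}$ is the position of the lowest $1$ in the clock.
\item If the first bit of the string is $1$, halt, and accept or reject according to the second bit.
\end{enumerate}
A round has $O(m^4)$ instructions, whatever the rates are. Pad their number to a power of two. The program counter runs through a cyclic Gray code, using $O(\log m)$ of $m$ registers reserved for it. If the current instruction calls for a move that has not been made, the machine makes it. Otherwise it advances the counter, which is also a single move. The machine halts after $T\le 2^{2m}$ moves. We record three facts.
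\begin{itemize}
\item[(F1)] No anchor is touched by three consecutive moves. At most two messengers can touch it, and successive destinations of one messenger are disjoint.
\item[(F2)] While a messenger waits for its next move, its station's anchors are touched $\Ot(1)$ times. A register in use moves in every complete round, a tour lies within a round, and only the worker touches home.
\item[(F3)] If a messenger moves from $e$ to $f$, every station of every other messenger has an anchor outside $e\cup f$. Two successive stations of the worker contain at most one register anchor between them.
\end{itemize}

\paragraph{Rules.} The next move depends on the counter, on at most three data registers or the lowest $1$ of the clock, and, for a tour instruction in force, on the worker's station. Listing these cases gives $\Ot(1)$ \emph{rules}. A rule is a conjunction of \emph{literals} ``$b'$ is at $e'$'', together with a move. One more rule, with no move, recognizes rejection. Exactly one rule applies in each state that the machine reaches, except that none applies on acceptance.

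Each literal has an \emph{alternative} station $e^*$, disjoint from $e'$. For a register it is the other station. For the worker it is the other end of the move named by the instruction. If the register literals of a rule hold and the rule has a worker literal, then the worker is at $e'$ or $e^*$. A rule always has a literal for the messenger that it moves, and the alternative is then the destination.

\subsection{Keeping the Anchors in Place}
We first choose the rates so that the impulses never accumulate.

\begin{lem}\label{lem:rates}
One can compute, in time polynomial in $m$, rates for which $I_X=\Ot(1)$ for every anchor throughout the run.
\end{lem}
\begin{proof}
For a family $g=(g_X)$ of impulses, put $\|g\|=\sum_{\lev X<H}(6/5)^{\lev X}\|g_X\|_1$. The \emph{cost} of nonnegative rates is $\sum_\tau(6/5)^{\lev\tau}\rho_\tau$. We claim that any $g$ can be cancelled below level $H$ at cost $O(m)\|g\|$.

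First replace each tour by a single loop at the ideal positions. An equal impulse on both core anchors of a site will be called a \emph{load}. A pull gives $2(P'-x)$ to the anchor $X$ at ideal position $x$, and leaves two loads of norm $O(m)$ on level $k+1$. We have $\|x\|_1=k$, and the sites $P'$ are the vertices of the $\ell_1$ ball of radius $k+1$. So pulls of total rate $\|g_X\|_1/2$ cancel $g_X$, leaving loads of total norm $O(m)\|g_X\|_1$.

As in the motivating example, a pump at rate $\frac23s$ adds the load $s(P'-P)$ at $P$ and the load $-\frac23s(P'-P)$ at $P'$. Define the \emph{size} of a load $u$ at $P=kv$ as $|\langle u,v\rangle|+10\|u-\langle u,v\rangle v\|_1$. Unit loads at $P$ are cancelled as follows, where $v'\perp v$ is a signed coordinate vector.
\[
\begin{array}{c|c|l|c}
\text{load}&\text{size}&\text{pumps }(P',s)&\text{size left on level }k+1\\ \hline
-v&1&((k+1)v,\,1)&2/3\\
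v&1&(-(k+1)v,\,\frac1{2k+1})&2/3\\
-v'&10&((k+1)v',\,\frac1{k+1})\text{ and }((k+1)v,\,\frac k{k+1})&\le\frac23(11+1)=8
\end{array}
\]
Thus any load can be passed to the next level, at a total rate no larger than its size, and its size is multiplied by at most $4/5$. Since $\frac65\cdot\frac45<1$, the claim holds for ideal loops.

The true impulses of a tour of level $k$, divided by $m^3$, differ from those of its ideal loop by $O(m^{-2})$ on $O(1)$ anchors of level at most $k+1$. Using true tours, with the rates divided by $m^3$, therefore leaves a remainder of norm $O(1/m)\|g\|\le\|g\|/2$. Cancelling the successive remainders and summing proves the claim.

In a complete round, each register makes a fixed number of moves from $1$ to $0$. For a data register this number is one. Its moves alternate in direction. So in $r$ rounds the registers deliver $rg+\Ot(1)$, for a known $g$ supported on level $0$ with $\|g\|=O(m\cdot m^4\cdot m^{-8})$. By the claim, there are rates of cost at most $1/2$ that cancel this $g$ below level $H$. Linear programming finds such rates.

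Among $1,\dots,r$, the number of integers whose lowest $1$ is in position $j$ is within $1$ of $r2^{-j}$. As $r<2^m$, the tour $\tau$ is run $r\rho_\tau+O(m)$ times in $r$ rounds. An incomplete round adds $\Ot(1)$, so $I_X=\Ot(1)$ below level $H$. A tour of level $H-1$ has rate less than $(5/6)^{4m}<2^{-m}$ and is never run. Hence level $H$ is never touched.
\end{proof}

The algorithm will deliver these impulses only approximately. The next lemma, a discrete maximum principle, shows that exponentially many such errors do not add up. For actual positions $z_X$, write $\hat z_e=\sum_{Y\in e}\theta_Yz_Y$. Single bars denote the Euclidean norm of a vector in $\mathbb R^7$.

\begin{lem}\label{lem:stable}
Fix $\eta_X\in(0,1/M]$ and start from $z_X=\bar z_X$. Suppose that in an initial part of the run, each move $e\to f$ changes only the anchors $X\in f$, by
\[
z_X'=z_X+\eta_X(\hat z_e-z_X+\text{an error of norm at most }\varrho).
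\]
Then $z_X=\bar z_X+\Ot(\varrho+1/M)$ throughout this part.
\end{lem}
\begin{proof}
Put $E_X=z_X-\bar z_X-\eta_XI_X$. By Lemma~\ref{lem:rates}, there is $\varrho'=\varrho+\Ot(1/M)$ such that a touched anchor satisfies
\[
|E_X'|\le(1-\eta_X)|E_X|+\eta_X\Big(\sum_{Y\in e}\theta_Y|E_Y|+\varrho'\Big).
\]
Let $W_X=1+\max_Y|\bar z_Y|^2-|\bar z_X|^2-2\eta_X\langle\bar z_X,I_X\rangle$, so that $0\le W_X=\Ot(1)$. The move changes $W_X$ by $-2\eta_X\langle\bar z_X,q(e)-\bar z_X\rangle$. Hence
\[
W_X'-(1-\eta_X)W_X-\eta_X\sum_{Y\in e}\theta_YW_Y=\eta_X\Big(\sum_{Y\in e}\theta_Y|\bar z_Y-\bar z_X|^2+\Ot(1/M)\Big)\ge\frac{\eta_X}{2Q^2}.
\]
By induction, $|E_X|\le2Q^2\varrho'W_X$ at all times.
\end{proof}

\subsection{Turning Rules into Features}
Each rule receives its own features, which are linear functionals on $\mathbb R^7$. They place the moving messenger near its destination and keep all other groups apart.

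Consider a rule that moves $b$ from $e=\{Y_1,Y_2\}$ to $f=\{X_1,X_2\}$, and put $v_j=\bar z_{X_j}-q(e)$. Let $\mathcal D$ contain the differences of the nominal positions of any two groups, except the three pairs among $b,X_1,X_2$. Here $b$ is at $e$, and other messengers may be at any of their stations. Let $\mathcal D$ also contain $q(e^*)-q(e')$ for each literal of the rule about a messenger other than $b$.

\begin{lem}\label{lem:address}
One can compute in polynomial time linear functionals $\psi_1,\psi_2,\nu$ of norm $\Ot(1)$ with
\[
\psi_j(v_k)=\mathbf 1\{j=k\},\qquad\psi_j(\bar z_{Y_1}-\bar z_{Y_2})=0,\qquad\nu(v_j)=0,
\]
and $|\nu(\Delta)|\ge2m(1+|\psi_1(\Delta)|+|\psi_2(\Delta)|)$ for all $\Delta\in\mathcal D$.
\end{lem}
\begin{proof}
We first show that no $\Delta\in\mathcal D$ lies in the span of $v_1,v_2$. Such a relation would involve at most eight anchors, so it would hold coefficient by coefficient. Thus $\Delta$ would have coefficient zero outside $e\cup f$, and coefficients proportional to $(\theta_{Y_1},\theta_{Y_2})$ on $e$. There are three cases.
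\begin{itemize}
\item Both ends of $\Delta$ are station centres of messengers other than $b$. If the stations are disjoint, (F3) gives an anchor outside $e\cup f$ that lies in exactly one of them. Otherwise they belong to the worker and a register. Then $b$ is another register, so the register's station avoids $e\cup f$, and the same conclusion holds.
\item Exactly one end is such a centre. By (F3), it has a coefficient strictly between $0$ and $1$ at an anchor outside $e\cup f$. The other end has coefficient $0$ or $1$ there.
\item Neither end is such a centre. If one end is an anchor outside $e\cup f$, we are done. Otherwise one end is an anchor of $e$. Then exactly one coefficient on $e$ vanishes, or the two have opposite signs.
\end{itemize}
All our vectors have entries in $(4Q)^{-1}\mathbb Z$ of size $\Ot(1)$, and $v_1,v_2,\bar z_{Y_1}-\bar z_{Y_2}$ are linearly independent. Cramer's rule gives $\psi_1,\psi_2$, and an integer basis $\nu_1,\dots,\nu_5$ of size $\Ot(1)$ for the functionals that vanish on $v_1,v_2$. Each polynomial $\sum_js^j\nu_j(\Delta)$ in $s$ is nonzero, so some positive integer $s\le5|\mathcal D|+1$ is a root of none. The values there are at least $1/(4Q)$ in modulus. A multiple of $\sum_js^j\nu_j$ serves as $\nu$.
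\end{proof}

The rule receives $32$ features
\[
\varphi_l=\nu+\alpha_{l1}\psi_1+\alpha_{l2}\psi_2,\qquad(\alpha_{l1},\alpha_{l2})=\pm\sigma(s,-s'),\quad s\in\{10,13,15,16\},\ s'\in\{11,12,14,17\}.
\]
The two sets are a shift of Prouhet's classical pair with equal sums and equal sums of squares. Over the $32$ features, $\alpha_{l1}^2$ and $\alpha_{l2}^2$ both have mean $a^2:=187.5\sigma^2$, and $(\alpha_{l1}-\alpha_{l2})^2$ has mean $3.944a^2$. Put $\kappa=K(a)$. For the flat kernel take $\sigma=1/20$, so that $a^2<1<3.9a^2$ and $\kappa=1$. For the Gaussian kernel take a rational $\sigma$ with $\kappa\in[M^{-1/2},2M^{-1/2}]$. In both cases $1/20\le\sigma\le m/17$, so
\begin{equation}\label{eq:sep}
|\varphi_l(\Delta)|\ge m\quad\text{and}\quad\varphi_l(\Delta)/\nu(\Delta)\ge1/2\qquad(\Delta\in\mathcal D).
\end{equation}
The rejection rule receives one feature $\varphi_l=\nu$. It is chosen by the same argument, with no pair left out of $\mathcal D$ and no vanishing condition.

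We next prescribe the logarithms of the weights. For a literal about $b'\ne b$, put $N_{lb'}=\nu(q(e^*)-q(e'))$, which does not depend on $l$. For the moving messenger, put
\[
N_{lb}=\varphi_l(q(f)-q(e))=\theta_{X_1}\alpha_{l1}+\theta_{X_2}\alpha_{l2}.
\]
Inspection of the two sets gives $|N_{lb}|\ge\sigma/2\ge1/40$. The definition of $a$ and the symmetry $\alpha\mapsto-\alpha$ give, for $j=1,2$,
\begin{equation}\label{eq:cancel}
\sum_l(\alpha_{lj}^2-a^2)\varphi_l=0,\qquad\sum_l(\alpha_{lj}^2-a^2)/N_{lb}=0.
\end{equation}
Choose also numbers $\gamma_{lk}=O(1)$ such that
\begin{equation}\label{eq:feedback}
\sum_l\gamma_{lk}(\alpha_{lj}^2-a^2)\varphi_l=-2\cdot\mathbf 1\{j=k\}\sum_l\alpha_{lj}\varphi_l\qquad(j,k\in\{1,2\}).
\end{equation}
To see that they exist, compare the coefficients of $\nu,\psi_1,\psi_2$. For each $k$ this gives six linear equations, whose rows are the values of the polynomials $(\alpha_j^2-a^2)\cdot\{1,\alpha_1,\alpha_2\}$. These six polynomials are linearly independent and have degree at most three in each variable. So they remain independent on a $4\times4$ grid. By homogeneity, we may take the $\gamma_{lk}$ to be absolute constants divided by $\sigma$.

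For positions $z=(z_G)$ of the groups, define
\begin{equation}\label{eq:L}
L_l(z)=-\sum_{\text{literals }(b',e')}\Gamma_{b'}\frac{\varphi_l(z_{b'}-\hat z_{e'})}{N_{lb'}}+\sum_{k=1}^2\gamma_{lk}\,\varphi_l(z_{X_k}-z_b-v_k).
\end{equation}
The second sum is omitted for the rejection rule. At nominal positions, a fraction in the first sum is $0$ if its literal holds, at least $1/2$ if the messenger is at the alternative, and always $\Ot(1)$. The second sum is $\Ot(1)$, and it is $0$ if the rule applies. Choose the worker's $\Gamma=\Ot(1)$ large, and then the registers' $\Gamma=\Ot(1)$ larger still. At the nominal positions of any state reached, we then have
\begin{equation}\label{eq:gap}
L_l=0\ \text{ if the rule of $l$ applies},\qquad L_l\le-3m^2\ \text{ otherwise}.
\end{equation}
Finally, add an \emph{accept feature} with $\varphi_l=0$ and $L_l=-m^2$. In every case
\[
L_l(z)=\text{constant}+\sum_G\beta_{Gl}\,\varphi_l(z_G),\qquad\beta_{Gl}=\Ot(1),
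\]
with $\beta_{Gl}=0$ for the accept feature. This form matters because $S_l$ depends only on the $l$-th coordinates.

\subsection{The Data Set}
Each group $G$ becomes $|G|$ data points, which we call \emph{machine points}. It has two \emph{helpers} $G^+$ and $G^-$ of the same size, which carry it into position in iteration $0$. There is also a \emph{ballast} of $2M^{20}$ points in two equal halves, and there are three single \emph{sentinels}. Groups, helpers, the ballast and the sentinels are all called \emph{cells}. Thus $n=2M^{20}+\Ot(M)$, and we take $\lambda=M/n$. To the $\Ot(1)$ features above we add \emph{start features} until $p=n$.

Number the groups $j(G)=1,2,\dots$, and let $\bar z_G^0$ be the initial nominal position of $G$. Put $J_l=M^2$ for rule features and $J_l=0$ for the accept feature. Put
\[
k_1=K(3/4),\qquad k_2=K(3/2),\qquad\mu_{Gl}=MJ_l+\varphi_l(\bar z_G^0),\qquad o_{Gl}=\frac{M\beta_{Gl}}{2|G|}.
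\]
The coordinates are as follows.
\[
\begin{array}{l|l|l}
&\text{start feature }l&\text{rule or accept feature }l\\ \hline
G&3m\,j(G)&\mu_{Gl}+o_{Gl}\\
G^\pm&3m\,j(G)\pm3/4&\mu_{Gl}-o_{Gl}/(2k_1)\pm j(G)J_l\\
\text{ballast}&\pm M^{-7}&\pm s_l\\
\text{sentinels}&-R_l,\ R_l,\ R_l-m&-R_l,\ R_l,\ R_l-m_l
\end{array}
\]
Here $m_l=2m$ for the accept and rejection features, and $m_l=m$ otherwise.

It remains to choose $s_l$ and $R_l$. Let $\tilde y$ be the result of an idealized first iteration. It fixes the sentinels and sends the ballast to $0$. It averages each triple $G^-,G,G^+$ on its own, with kernel value $1$ within a cell, $k_1$ between $G$ and $G^\pm$, and $k_2$ between $G^-$ and $G^+$. In a rule feature it sends $G$ exactly to $\mu_{Gl}$, and $G^\pm$ to
\[
\mu_{Gl}\pm c_0\,j(G)M^2+\Ot(M),\qquad c_0=\frac{1-k_2}{1+k_1+k_2}\ge\frac12.
\]
In the accept feature all three are at $0$. Define $s_l>0$ by
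\begin{equation}\label{eq:s}
2M^{20}s_l^2=M^6-ML_l(\bar z^0)-\sum_G|G|\,o_{Gl}^2-\sum_{\text{helper points }i}(x_{il}-\tilde y_{il})^2.
\end{equation}
The right side is $M^6+\Ot(M^5)$, so $s_l$ exists and is at most $M^{-7}$.

In each feature, the squares of the coordinates other than the sentinels' sum to $\Ot(M^7)=o(n)$. We can therefore choose $R_l=\Theta(M^{10})$ to make the variance $h^{-2}$. Centering the features has no effect on WBMS, so we ignore it in the analysis. Let $\bX(F)$ be the centered matrix in the original units. It is standardized.

\section{Theoretical Properties and Lower Bounds}
We now prove that WBMS follows the machine. We then derive the lower bounds and compare them with upper bounds.

\subsection{Simulation Guarantee}\label{sec:sim}
Put $\xi=M^{-1/3}$ and $\zeta=M^{-2/5}$. Iteration $t$ will perform the $t$-th move, so the \emph{state at time $t$} is the state after $t-1$ moves.

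\begin{thm}\label{thm:sim}
Run \eqref{eq:w}--\eqref{eq:y}, with the Gaussian or the flat kernel, on any data within $1/n$ of the data above in every entry. Then $y^{(1)}_{il}=\tilde y_{il}+\Ot(M^{-14})$, and the following hold for $1\le t\le T+1$.
\begin{itemize}
\item[(a)] The features of the rule that applies at time $t$, or the accept feature if none does, carry all but $ne^{1-m^2}$ of the weight $\bw^{(t)}$.
\item[(b)] Each machine point $i$ has a vector $z_i^{(t)}$ within $\xi$ of the nominal position of its group, such that $y_{il}^{(t)}=MJ_l+\varphi_l(z_i^{(t)})+\Ot(M^{-14})$ in every rule or accept feature.
\item[(c)] Each helper, the ballast, each sentinel, and the set of all machine points stay within $n^{-10}$, in every coordinate, of their respective convex hulls at time $1$.
\end{itemize}
\end{thm}
\begin{proof}
\emph{Step 1: iteration $0$.} The weights are uniform, and all but $\Ot(1)$ features are start features. So the triples $G^-,G,G^+$, the ballast and the sentinels are at weighted distance at least $m-1$ from one another. Their mutual influence is at most $n^{O(1)}e^{-(m-1)^2}$. Within a triple, squared distances equal their values in an unperturbed start feature up to $\Ot(M^4/n)=\Ot(M^{-16})$, and coordinates differ by $\Ot(M^2)$. This gives the error $\Ot(M^{-14})$. Within the ballast all kernel values are $1-O(M^{-14})$, so the ballast lands within $O(M^{-20})$ of $0$ in every coordinate.

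\emph{Step 2: the induction.} Suppose that move $t$ takes $b$ to $\{X_1,X_2\}$. Take the actual kernel values of iteration $t$, and delete all entries between different cells except those among $b,X_1,X_2$. Normalize the rows to obtain a stochastic matrix $P^{(t)}$. On the machine points, define
\[
z_i^{(1)}=\bar z_G^0\quad(i\in G),\qquad z^{(t+1)}=P^{(t)}z^{(t)}.
\]
For an anchor $X$, let $z_X$ be the mean of its vectors $z_i$ just after it was last touched, and let $z_X=\bar z_X$ initially. We prove by induction on $t$ that the entries deleted before time $t$ come from weighted distances of at least $m-1$, and that the following hold.
\begin{itemize}
\item[(I1)] Every $z_i$ is within $\xi$ of the nominal position of its group.
\item[(I2)] The vectors of an anchor have diameter at most $M^{j-4}$, where $j\le2$ is the number of immediately preceding moves that all touched it.
\item[(I3)] If $b$ is about to leave $e=\{Y_1,Y_2\}$, then $z_b-\hat z_e$ is within $\zeta$ of the line spanned by $\bar z_{Y_1}-\bar z_{Y_2}$.
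\end{itemize}
The bound $j\le2$ is (F1). These statements hold at time $1$. They contain no hidden factors, so the factors hidden below do not grow with $t$. Assume them up to time $t$. The convex hull of an untouched anchor can only shrink, so every vector of $X$ lies within $M^{-2}$ of $z_X$.

In one iteration, the deleted entries change a coordinate by at most $n^{O(1)}e^{-(m-1)^2}$. Stochastic matrices do not expand the maximum norm, so these changes at worst add up. As $T\le2^{2m}$ and $n$ is polynomial in $m$, their total is below $n^{-10}$. For the same reason, the errors of Step~1 do not grow. This proves (b) and (c) at time $t$.

\emph{Step 3: the weights.} In a rule or accept feature, the machine points contribute to $S_l$ the amount
\[
\sum_G\sum_{i\in G}\big(o_{Gl}-\varphi_l(z_i-\bar z_G^0)+\Ot(M^{-14})\big)^2=\sum_G|G|\,o_{Gl}^2-M\sum_G\beta_{Gl}\varphi_l(z_G-\bar z_G^0)+\Ot(M\xi^2).
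\]
Indeed, the squares $\varphi_l(z_i-\bar z_G^0)^2$ total $\Ot(M\xi^2)$ over the anchors and $\Ot(1)$ over the messengers. By Step~1 and (c), the other cells contribute their idealized amounts up to $\Ot(M^{-7})$. With \eqref{eq:s} and $n\lambda=M$, we obtain
\begin{equation}\label{eq:logw}
-S_l/(n\lambda)=-M^5+L_l(z)+\Ot(\xi^2).
\end{equation}
In a start feature, the ballast alone gives $S_l\ge2M^6-1$. By (I1), $L_l(z)$ is within $\Ot(\xi)$ of its nominal value. Now \eqref{eq:gap} gives (a).

From here on let $t\le T$. In each of the $32$ selected features, any two cells that are not both among $b,X_1,X_2$ are at least $m-o(1)$ apart. For two groups this follows from \eqref{eq:sep} and (b). For other pairs it follows from the values of $\tilde y$, with (b) and (c). So the entries deleted at time $t$ come from weighted distances of at least $m-1$.

\emph{Step 4: the kernel values.} Put $D_j=z_{X_j}-z_b-v_j=O(\xi)$. The selected features have $L_l=\Ot(\xi)$. By \eqref{eq:logw}, their weights are $w_l=(1+L_l-\bar L)/32+\Ot(\xi^2)$, where $\bar L$ is the mean of the $32$ values. The squared weighted distance from $b$ to any point of $X_j$ is therefore
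\[
\sum_lw_l\big(\alpha_{lj}+\varphi_l(D_j)\big)^2+\Ot(M^{-2})=a^2+\frac1{32}\sum_l\Big[(\alpha_{lj}^2-a^2)L_l+2\alpha_{lj}\varphi_l(D_j)\Big]+\Ot(\xi^2).
\]
Insert \eqref{eq:L}. By \eqref{eq:feedback}, its second sum cancels the terms $2\alpha_{lj}\varphi_l(D_j)$. By the first identity in \eqref{eq:cancel}, each literal about a messenger $b'\ne b$ contributes zero. For the literal about $b$, (I3) and Lemma~\ref{lem:address} give
\[
\varphi_l(z_b-\hat z_e)=s\,\nu(\bar z_{Y_1}-\bar z_{Y_2})+\Ot(\zeta),
\]
with $s$ independent of $l$. By the second identity in \eqref{eq:cancel}, this literal contributes $\Ot(\zeta)$. The squared distance is thus $a^2+\Ot(\zeta)$, although the positions are known only to within $\xi\gg\zeta$.

It follows that the kernel values between $b$ and $X_j$ are $\kappa(1+\Ot(\zeta))$. Within an anchor they are $1-\Ot(M^{-4})$. Between $X_1$ and $X_2$ the squared distances are $3.944a^2+\Ot(\xi)$. The kernel values there are $0$ in the flat case, and at most $\kappa^{3.9}=O(\zeta\kappa/M)$ in the Gaussian case.

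\emph{Step 5: the move.} The messenger gives total kernel weight $\kappa|X_j|(1+\Ot(\zeta))$ to $X_j$, and weight $1$ to itself. We have $\kappa M\ge M^{1/2}$ and $\zeta\xi\le M^{-1/2}$, and the anchors move by $\Ot(1/M)$. So after the move to $f=\{X_1,X_2\}$,
\begin{equation}\label{eq:arrive}
z_b-\hat z_f=s\,(\bar z_{X_1}-\bar z_{X_2})+\Ot(M^{-1/2})\quad\text{for some scalar }s=\Ot(\zeta).
\end{equation}
By (F2), this still holds when $b$ next leaves $f$. The same estimate holds at the first departure of a messenger, since $z_b=\hat z_e$ initially. This proves (I3) at time $t+1$. It also shows that $z_b=\hat z_e+\Ot(\zeta)$ at every departure so far.

For $X\in f$, Step~4 now gives
\[
z_X'=z_X+\frac\kappa{|X|}\big(z_b-z_X+\Ot(\zeta)\big)+O(M^{-2})=z_X+\frac\kappa{|X|}\big(\hat z_e-z_X+\Ot(\zeta)\big),
\]
because $M^{-2}\le\zeta\kappa/M$. By Lemma~\ref{lem:stable}, every $z_X$ is within $\Ot(\zeta)$ of $\bar z_X$ at time $t+1$.

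Next consider (I2). If an anchor is untouched, its rows of $P^{(t)}$ are uniform up to a factor $1+\Ot(M^{-4})$. Its new diameter is then $\Ot(M^{-6})\le M^{-4}$. If it is touched and has diameter at most $M^{j-4}$, any two of its rows agree up to a factor $1+\Ot(M^{j-4})$. Its new diameter is then $\Ot(M^{j-4})\le M^{j-3}$.

Finally, $\Ot(\zeta)+M^{-2}\le\xi$. This gives (I1) for the anchors and, by \eqref{eq:arrive}, for $b$. The vectors of the other messengers have not changed. The induction is complete.
\end{proof}

\subsection{Convergence Time and the Number of Clusters}\label{sec:lower}
The next theorem determines when the algorithm stops and what it reports. It is stated in the original units.

\begin{thm}\label{thm:main}
Let $K$ be the Gaussian or the flat kernel, and fix $h,\epsilon>0$. Let $F$ be an instance of large size $m$. Put $\lambda=h^2M/n$ and $\delta=2^{-3m^2}h$. On every matrix within $h/n$ of $\bX(F)$ in each entry, WBMS performs iterations $0,\dots,T+1$, and iterations $1,\dots,T$ are active. It reports four clusters if $F$ accepts, and at least $m$ clusters if $F$ rejects.
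\end{thm}
\begin{proof}
We again work in units of $h$. In iteration $t\in\{1,\dots,T\}$, the moving messenger travels $|N_{lb}|-o(1)\ge1/40-o(1)$ in every selected feature. So the iteration is active. In particular, the flat version does not stop early.

Consider the Gaussian stopping rule. The sentinels that start at $\pm R_l$ are extreme in every feature, so their distance is the diameter. In iterations $0,\dots,T$, the third sentinel is within weighted distance $m+1$ of the upper one. Each coordinate of the upper sentinel therefore falls by at least $e^{-(m+1)^2}/n>2^{-3m^2}$, and no coordinate of the lower one falls. The diameter thus drops by more than the tolerance. In iteration $T+1$ the accept or the rejection feature is selected. Both extreme sentinels are then at weighted distance at least $2m-1$ from all other points. The diameter changes by at most $n^{O(1)}e^{-(2m-1)^2}<2^{-3m^2}$, and the algorithm stops.

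Suppose that $F$ accepts. At time $T+1$, all points other than the sentinels are within weighted distance $\Ot(M^{-14})$ of each other. Their kernel values are $1-\Ot(M^{-28})$, and their coordinates differ by $\Ot(M^3)$. After the iteration they are within Euclidean distance $\Ot(\sqrt n\,M^{-25})=o(1)$ of each other. In every feature, the sentinels remain at least $m-1$ from each other and from the rest. So there are four clusters. With the flat kernel each cluster is a single location, and nothing moves again.

Suppose that $F$ rejects. In the rejection feature, all cells are at least $m-1$ apart before and after iteration $T+1$. There are more than $m$ cells, and hence at least $m$ clusters. With the flat kernel, the points of a cell have the same neighbours in iteration $0$ and coincide from then on. So iteration $T+1$ moves nothing.
\end{proof}

Since $n=\Theta(m^{20C})$, we have $\lambda=\Theta(n^{-19/20})$ and $\delta\ge2^{-n}$. Put $c=1/(21C)$. Running a counter gives the lower bound on the number of iterations.

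\begin{cor}\label{cor:time}
Fix either kernel and $h>0$. For infinitely many $n$ there are a standardized $n\times n$ matrix, a parameter $\lambda=\Theta(n^{-19/20})$ and a tolerance $\delta\ge2^{-n}$ for which WBMS makes at least $2^{n^c}$ active iterations before it stops. This remains true if every entry is changed by at most $h/n$. In particular, it holds with probability $1-o(1)$ under independent Gaussian noise of standard deviation $h/n^2$.
\end{cor}
\begin{proof}
Let $F$ increment a number with $\Theta(m)$ bits, of which the first is the most significant. Then $T=2^{\Omega(m)}$, and Theorem~\ref{thm:main} applies. The noise exceeds $h/n$ in some entry with probability at most $2n^2e^{-n^2/2}$.
\end{proof}

General circuits give a statement about every method of predicting the output, whether or not it runs the iterations.

\begin{cor}\label{cor:hard}
Fix either kernel and rational $h,\epsilon>0$. Given a rational $n\times n$ data matrix, a rational $\lambda=\Theta(n^{-19/20})$ and a rational $\delta\ge2^{-n}$, it is PSPACE-hard to distinguish whether WBMS reports four clusters or at least $n^c$. This holds whether or not the data are standardized first, and even for inputs whose answer survives every entrywise change of at most $h/(2n)$.
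\end{cor}
\begin{proof}
In polynomial time we can compute a rational matrix within $h/n^2$ of $\bX(F)$. The entries of $\bX(F)$ are at most $\sqrt n$ in modulus. Standardizing the rational matrix therefore leaves it within $O(hn^{-3/2})$ of $\bX(F)$. Theorem~\ref{thm:main} applies in every case, and $m\ge n^c$.
\end{proof}

\subsection{Upper Bounds}\label{sec:upper}
We close with the two bounds against which Corollary~\ref{cor:time} should be read. Neither argument is new. The first is the usual energy argument \citep{roozbehani,yamasaki}. The second uses the quadratic comparison function of \citet{touri}, and \citet{chazelle11} proves bounds of the same order for bidirectional averaging.

\begin{thm}\label{thm:upper}
Let $K$ be the Gaussian or the flat kernel.
\begin{itemize}
\item[(a)] If $\bw$ is held fixed in \eqref{eq:y}, at most $625n^2$ iterations are active.
\item[(b)] On standardized data, for every $\lambda>0$, WBMS has at most $2500\,p\,(2n^2)^n/h^2$ active iterations.
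\end{itemize}
\end{thm}
\begin{proof}
(a) Take $h=1$. Let $k(s)=e^{-s}$ or $k(s)=(1-s)_+$, according to the kernel. Then $\mathcal E=\sum_{i,j}k(\|\by_i-\by_j\|_{\bw}^2)$ lies in $[0,n^2]$. The function $k$ is convex, with subgradient $-K(\sqrt s)$. The displacements $\Delta_i$ satisfy $\sum_jK_{ij}(\by_j-\by_i)=\Delta_i\sum_jK_{ij}$. So one iteration raises $\mathcal E$ by at least
\[
\sum_{i,j}K_{ij}\big(\|\by_i-\by_j\|_{\bw}^2-\|\by_i-\by_j+\Delta_i-\Delta_j\|_{\bw}^2\big)=\sum_{i,j}K_{ij}\|\Delta_i+\Delta_j\|_{\bw}^2\ge4\sum_i\|\Delta_i\|_{\bw}^2.
\]
This is at least $1/625$ when the iteration is active.

(b) Put $c_k=(2n^2)^{k-n}$. Call a probability vector $\pi$ \emph{good} if $\pi(S)\ge c_{|S|}$ for every nonempty set $S$ of points. The uniform vector is good. Let $P$ be the stochastic matrix of an iteration of \eqref{eq:y}, and let $\pi$ be good. For $|S|=k<n$, put $f=\min\{1,\sum_{i\in S,j\notin S}K_{ij}\}$. Every $i\in S$ has $P(i,S)\ge\max\{1/n,1-f\}$, and some $j\notin S$ has $P(j,S)\ge f/n^2$. Hence
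\[
(\pi P)(S)\ge\frac f{n^2}\,\pi(S\cup\{j\})+\Big(\max\Big\{\frac1n,1-f\Big\}-\frac f{n^2}\Big)\pi(S)\ge2fc_k+(1-2f)c_k=c_k.
\]
So $\pi P$ is good.

Start from the uniform vector at any final time, and define $\pi^{(t)}=\pi^{(t+1)}P$ backwards, with $P$ the matrix of iteration $t$. In that iteration, $\sum_i\pi_i^{(t)}(y_{il}^{(t)})^2$ falls by
\[
\sum_{i,j}\pi_i^{(t+1)}P_{ij}\big(y_{jl}^{(t)}-y_{il}^{(t+1)}\big)^2\ge\frac{c_1}n\sum_i\Delta_{il}^2.
\]
It starts at no more than $n$. So the squared displacements in each feature total at most $n^2/c_1\le(2n^2)^n$. Summing over the features and using $\|\cdot\|_{\bw}\le\|\cdot\|_2$ finishes the proof.
\end{proof}

\section{Discussions}
The weight update adds little to the cost of an iteration, but it changes what blurring mean shift can do. With frozen weights there are $O(n^2)$ active iterations. With learned weights and a small $\lambda$, the same smooth, symmetric averaging runs arbitrary space-bounded computations. So the termination theorem of \citet{cpd} admits no bound polynomial in $n$, $p$, $1/\lambda$ and $\log(1/\delta)$, even for standardized and slightly perturbed data. This is consistent with their cubic rate, which describes a single cluster. In fact, our proof relies on the cubic contraction of isolated anchors to remove noise.

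The result has limits. The exponent $c$ is small, and the data are far from typical, since three outliers carry almost all the variance. Our $\lambda$ also tends to zero, whereas \citet{cpd} report good performance for $\lambda\in[1,20]$. This gap can be narrowed. Repeating every row the same number of times changes neither the weights nor the trajectories. Doing so until $n\approx2^{\sqrt m}$ gives $n^{\Omega(\log n)}$ active iterations with $\lambda\ge(\log n)^{-O(1)}$. We do not know whether a constant $\lambda$ on standardized data, or a constant number of features, restores a polynomial bound on the number of active iterations.

\end{document}
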